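# A 1.56-approximation algorithm for the facility location problem with submodular penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the metric *facility location problem with submodular penalty* (FLPSP), in which clients may be rejected at a cost given by a monotone submodular function accessed through a value oracle. We present a randomized polynomial-time algorithm whose expected cost is at most 1.56 times the value of the natural relaxation. This improves the 2-approximation of Li, Du, Xiu and Xu. The new ratio is below $e/(e-1)\approx1.582$, which we show to be a barrier for general covering problems with submodular penalty, even when their relaxation with linear penalty is integral. To pass it, we scale the fractional solution by less than feasibility requires and repair it inside certain isolated balls of the metric. The analysis uses a recent inequality for iterative rounding, due to OpenAI, in the form given by Hajiaghayi, Mahdian and Mirrokni.

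**Keywords:** Approximation algorithm · Facility location problem · LP rounding · Submodular function

## 1 Introduction

The metric *facility location problem* (FLP) has long been a testing ground for approximation algorithms. After the first constant ratio of Shmoys et al. [18], progress came from LP rounding [1, 6, 19] and dual fitting [12], and a combination of the two led to the ratio 1.488 of Li [13]. Guha and Khuller [9] showed that, under a standard complexity assumption, no ratio below $\alpha_*\approx1.463$ is possible. This gap was closed in 2026. Building on the iterative rounding of Byrka et al. [2], OpenAI [16] obtained a $(1+2/e+\varepsilon)$-approximation for $k$-median, and Hajiaghayi et al. [10] used its analysis to attain $\alpha_*$ for the FLP.

In the FLPSP, introduced by Hayrapetyan et al. [11], we are given facilities $\mathcal F$ with opening costs $f_i\ge0$, clients $\mathcal D$, and a metric $d$ on $\mathcal F\cup\mathcal D$, in which points may coincide. We also have a value oracle for a nondecreasing submodular function $P:2^{\mathcal D}\to\mathbb R_+$ with $P(\emptyset)=0$. The task is to open a set $O\subseteq\mathcal F$ and reject a set $S\subseteq\mathcal D$ so as to minimize
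$$\sum_{i\in O}f_i+\sum_{j\notin S}d(j,O)+P(S).$$

For linear $P$, the ratio 1.5148 of Li et al. [15] was lowered to 1.488 by Qiu and Kern [17]; see also [3]. For submodular $P$, Hayrapetyan et al. [11] gave an LP-rounding ratio of 2.5, and combinatorial algorithms achieve 3 [7] and 2.375 [14]. Li et al. [15] obtained the ratio 2, to our knowledge the best published so far. Extending Geunes et al. [8], they also turned any LP-based $\alpha$-approximation for a covering problem into a $(1-e^{-1/\alpha})^{-1}$-approximation for its version with submodular penalty. This gives about 2.02 for $\alpha=\alpha_*$, and $e/(e-1)$ even for $\alpha=1$.

Our contributions are the following.

(i) We give a randomized 1.56-approximation algorithm for the FLPSP (Theorem 5.3). The guarantee holds in expectation against the natural relaxation.

(ii) We show that the analogous relaxation of a covering problem can have integrality gap arbitrarily close to $e/(e-1)$, even if it is integral for every linear penalty (Proposition 2.1). So (i) cannot follow from a general reduction to the linear case that is measured against this relaxation.

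We do not reach the lower bound 1.463, and we do not improve the results for linear penalty.

As in [8, 15], we reject every client whose served fraction is at most a random threshold $\theta$. The usual next step is to scale the fractional solution by $1/\theta$, and this step alone creates the barrier $e/(e-1)$. For large $\theta$ we scale by less. A client that then lacks fractional facilities either finds them a little farther away or lies in an *isolated* ball. In an isolated ball we open a facility outright. We pay for most of the excess by removing fractional facilities from the isolated balls that serve larger thresholds. This exchange is the new ingredient. The two rounding routines around it come from [1, 6, 13, 19] and [2, 10, 16]. The use of sets of fractional mass above one half is familiar from Charikar and Li [4].

Section 2 presents the threshold scheme and the barrier. Sections 3 and 4 treat small and large thresholds, and Section 5 combines them.

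Throughout, $B(j,t)$ is the set of facilities within distance $t$ of $j$. We write $y(A)=\sum_{i\in A}y_i$ and $a^+=\max\{a,0\}$, and $[\,\cdot\,]$ is the indicator of a condition. Running times count arithmetic operations, oracle calls and draws of uniform random numbers. We fix
$$\theta_0=14/39,\qquad \beta=1.736>1+2/e,$$
so that $1/(1-\theta_0)=1.56$.

## 2 Threshold scheme for problems with submodular penalty

### 2.1 The relaxation

We use the convex relaxation of Chudak and Nagano [5], in which $u_j$ is the served fraction of client $j$:
$$\begin{aligned}\min\quad&\sum_i f_iy_i+\sum_{i,j}d(i,j)x_{ij}+\int_0^1P(\{j:u_j\le\theta\})\,d\theta\\ \text{s.t.}\quad&\sum_i x_{ij}=u_j\le1,\qquad 0\le x_{ij}\le y_i\le 1 .\end{aligned}\tag{2.1}$$
The integral is the Lovász extension of $P$ at $\mathbf 1-u$. The program is equivalent to the LP of [11] and can be solved by the ellipsoid method. Fix an optimal solution, and call the three terms of its cost $F^*$, $C^*$ and $P^*$.

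Let $m_j(t)=y(B(j,t))$, and let $h_j(p)$ be the least $t\ge0$ with $m_j(t)\ge p$. Then
$$h_j(p)=\int_0^\infty[m_j(t)<p]\,dt,\qquad \sum_i d(i,j)x_{ij}\ge\int_0^\infty(u_j-m_j(t))^+dt.\tag{2.2}$$

We draw $\theta$ uniformly from $[\theta_0,1)$ and reject the clients with $u_j\le\theta$. The other clients are called *active*. The expected penalty is at most $1.56P^*$. It remains to serve the active clients.

### 2.2 A barrier for general covering problems

With a threshold uniform on $[a,1)$, the penalty factor is $1/(1-a)$, and scaling by $1/\theta$ gives the opening factor $\ln(1/a)/(1-a)$. The larger of the two is always at least $e/(e-1)$. For general covering problems this loss is unavoidable.

**Proposition 2.1** *For the problem of hitting intervals by points, the relaxation with linear penalty is integral, while with submodular penalty its integrality gap can be arbitrarily close to $e/(e-1)$.*

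**Proof.** The constraint matrix has consecutive ones in each row. It is therefore totally unimodular, and it stays so when an identity matrix is appended for linear penalties.

For the gap, take points $1,\dots,N$ of unit cost, and let the clients be all intervals of length at most $K$. Put $k_0=\lceil K/e\rceil$, $w_k=(N/k_0-N/(k+1))^+$ for $0\le k<K$, and $w_K=N/k_0$. Let $P(S)=w_k$, where $k$ is the largest length in $S$. This function is nondecreasing and submodular.

A solution whose longest rejected interval has length $k<K$ needs $\lfloor N/(k+1)\rfloor$ points. So every solution costs at least $N/k_0-1$. On the other hand, $y\equiv1/K$ has fractional cost
$$\frac NK+\frac1K\sum_{k<K}w_k=\frac NK\Big(\frac K{k_0}-\sum_{k=k_0+1}^K\frac1k\Big).$$
Letting $N\to\infty$ and then $K\to\infty$ gives the ratio $e/(e-1)$. □

## 3 Rounding for small thresholds

For $\theta<0.6$ we apply the clustered rounding of Chudak and Shmoys [6] to $z=y/\theta$. Each active client $j$ has a parameter $p_j\in[\theta,u_j]$, specified in Section 5.

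Split the facilities into co-located copies so that $z_i\le1$ and every active $j$ has sets $N_j\subseteq N_j^+$ of nearest facilities with $y(N_j)=\theta$ and $y(N_j^+)=p_j$. Let $\mu_j=\sum_{i\in N_j}z_id(i,j)$.

**Algorithm 3.1**

STEP 1. Scan the active clients in nondecreasing order of $h_j(\theta)+\mu_j$. Make $j$ a center if $N_j$ is disjoint from the sets of all earlier centers.

STEP 2. For each center $j$, independently open one facility of $N_j$, choosing $i$ with probability $z_i$.

STEP 3. Independently open each facility $i$ outside these sets with probability $z_i$.

The expected opening cost is at most $F^*/\theta$. Define $c_{\theta,p}(q)=0$ for $q\ge p$, and otherwise
$$c_{\theta,p}(q)=e^{-q/\theta}+e^{-p/\theta}\Big(\frac{p-q}\theta-1\Big)+[q<\theta]\,e^{-p/\theta}\Big(3-\frac p\theta\Big).\tag{3.1}$$
The next lemma is essentially the bound of Li [13]. We include a proof because the ratio $p_j/\theta$ varies between clients.

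**Lemma 3.2** *The expected connection cost of an active client $j$ is at most $\int_0^\infty c_{\theta,p_j}(m_j(t))\,dt$.*

**Proof.** Write $p=p_j$, $h=h_j(\theta)$, and
$$E=\sum_{i\in N_j^+}z_i(d(i,j)-h)^+,\qquad b=2h+\mu_j+E,\qquad A=N_j^+\cap B(j,b).$$
There is a center $j'$ such that $N_{j'}$ meets $N_j$ and $h'+\mu_{j'}\le h+\mu_j$, where $h'=h_{j'}(\theta)$. Let $v$ be the facility opened in $N_{j'}$. We claim that, given that no facility of $A$ is open, the expectation of $d(j,v)$ is at most $b$.

Let $G=N_{j'}\cap A$. We may assume $x=z(G)<1$. Put $\xi=h+h'-d(j,j')\ge0$, and let $\mu_{j'}+\omega$ be the $z$-weighted mean distance from $j'$ to $N_{j'}\setminus G$. Since $\mu_{j'}+\omega\le h'$,
$$(1-x)\omega=\sum_{i\in G}z_i(\mu_{j'}-d(i,j'))\le\sum_{i\in G}z_i(\mu_{j'}-d(j,j')+d(i,j))\le E+x(\xi-\omega).$$
Hence $\omega\le E+\xi$. The conditional expectation is therefore at most $d(j,j')+\mu_{j'}+\omega\le b$, as claimed.

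Any set $A'$ contains no open facility with probability at most $e^{-z(A')}$. So the expected connection cost is at most
$$\int_0^b e^{-\min\{m_j(t),p\}/\theta}dt\le\int_0^{h_j(p)}\big(e^{-m_j(t)/\theta}-e^{-p/\theta}\big)dt+e^{-p/\theta}b.$$
Finally, with $q=m_j(t)$, the quantities $h$, $\mu_j$ and $E$ are the integrals over $t$ of $[q<\theta]$, $(1-q/\theta)^+$ and $[\theta\le q<p](p-q)/\theta$, respectively. Substituting gives (3.1). □

## 4 Rounding for large thresholds

### 4.1 Iterative rounding with some facilities already open

An *assignment* for client $j$ under a vector $z\ge0$ is a vector $0\le\pi\le z$ of total mass $|\pi|\le1$. Its cost is $V=\sum_i\pi_id(i,j)$.

Let $A(v)=1+2\int_0^1(1-e^{-tv})\,dt$. This function is increasing and concave, with $A(0)=1$ and $A(1)=1+2/e$. For $v\in[0,1]$ and $b\ge0$, put
$$\phi_v(\pi,b)=\big(A(v)+A'(v)(|\pi|-v)\big)V+(1-|\pi|)b.$$
We use the following result, which rests on the comparison theorem of OpenAI [16, Theorem 4.1].

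**Theorem 4.1** ([10, Section 3.2, Lemma 3.3 and Corollary 3.6]) *Let $z\in[0,1]^{\mathcal F}$ have total mass at least 1, and let $v\in[0,1]$ and $\delta>0$. One can efficiently compute numbers $q_{hi}\in[0,1]$, for $h,i$ in the support of $z$, with $q_{ii}=1$ and $\sum_hz_hq_{hi}=1$, that have the following property.*

*Take any client $j$, assignment $\pi$ and $b\ge0$. Let $\phi^h$ be the least value of $\phi_v(\pi',\min\{b,d(h,j)\})$, where $\pi'$ ranges over the prefixes, in order of distance from $j$, of the vector $(\pi_i(1-q_{hi}))_i$. Then*
$$\sum_hz_h\big(\phi^h-\phi_v(\pi,b)\big)\le vA''(v)(|\pi|-v)V+2\delta V.$$

Running the process of [10] from partial assignments gives the form we need. With the convention $0\cdot\infty=0$, define
$$\Phi_j(z,b)=\min_\pi\{\beta V+(1-|\pi|)b\},$$
where $\pi$ ranges over the assignments for $j$ under $z$. This is nondecreasing and concave in $b$.

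**Lemma 4.2** *Let $O_0\subseteq\mathcal F$ and $0\le z\le 2$, and suppose that $\Phi_j(z,d(j,O_0))$ is finite for every active $j$. In polynomial time one can find a random set $O$ of expected opening cost at most $\sum_if_iz_i$ such that, summing over active clients,*
$$\mathbb E\sum_jd(j,O\cup O_0)\le\sum_j\Phi_j(z,d(j,O_0)).$$

**Proof.** Split facilities so that $z\le1$. Let $n$ be the resulting number of facilities, and put $\delta=10^{-4}/n$. Give each client its minimizing assignment $\pi^j$, of cost $V_j$. Let $b_j=d(j,O_0)$, or $b_j=\max_id(i,j)$ if $O_0=\emptyset$. In the latter case $|\pi^j|=1$, so at least one iteration below takes place.

While $Y=\sum_iz_i\ge1$, let $v$ be the $V_j$-weighted mean of the masses $|\pi^j|$, or any value in $[0,1]$ if all $V_j$ vanish. Open one facility $h$, chosen with probability $z_h/Y$. Multiply each $z_i$ by $1-q_{hi}$, and update each pair $(\pi^j,b_j)$ to attain $\phi^h$. When $Y<1$, open at most one more facility, choosing $i$ with probability $z_i$.

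There are at most $n$ iterations. In each of them, the probability of opening $i$ equals the expected decrease of $z_i$. This proves the bound on the opening cost.

For the chosen $v$, the sum of the client potentials equals
$$\Psi=A(v)\sum_jV_j+\sum_j(1-|\pi^j|)b_j.$$
By concavity of $A$, no other parameter gives a smaller sum. The terms $vA''(v)(|\pi^j|-v)V_j$ add up to zero. Thus each iteration increases $\Psi$ by at most $2\delta\sum_jV_j$ in expectation, and the $V_j$ never increase.

After the last step, client $j$ pays at most $V_j+(1-|\pi^j|)b_j$ in expectation, and these amounts sum to at most the final $\Psi$. The lemma follows from $1+2/e+2\delta n\le\beta$. □

### 4.2 Isolated balls

For $\theta\in[0.6,1)$ define
$$s(\theta)=\theta-0.02,\qquad \lambda(\theta)=\min\{\tfrac43\theta-0.17,\ \theta+0.055,\ 1\}.$$
The breakpoints of $\lambda$ are $0.675$ and $0.945$. We will scale by $1/\lambda$ instead of $1/\theta$.

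Put $\eta=(\lambda-s)/\lambda$ and $x_0=(\lambda+s-1)/\lambda$. On each linear piece of $\lambda$ one checks that
$$s\ge0.58,\quad \lambda-s\le0.075,\quad \eta\le0.1028,\quad \eta+\frac{0.075}\lambda\le0.21,\quad x_0\ge\max\{\tfrac13,4\eta\}.\tag{4.1}$$

Let $j$ be any client, active or not, for which $r=h_j(s(\theta))$ is finite. The ball $B(j,r)$ is *$\theta$-isolated* if $y(B(j,10r))<\lambda(\theta)$. It is *isolated* if it is $\theta$-isolated for some $\theta$.

Intersection is an equivalence relation on isolated balls. Indeed, suppose that $B_2$ meets $B_1$ and $B_3$, and let $B(c,R)$ be the one of the three with the largest radius. All three lie in $B(c,5R)$, which has mass less than 1. Since $B_1$ and $B_3$ each have mass above $1/2$, they meet.

If an equivalence class contains $\theta$-isolated balls, its *$\theta$-core* $I_\theta$ is the one of least radius, with ties broken in a fixed order. There are polynomially many balls, and each is $\theta$-isolated for an interval of values of $\theta$. So all cores can be computed in polynomial time.

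**Lemma 4.3** *Let $I_\theta=B(c,r)$.*

*(1) If a client $j$ has $d(j,c)\le4.5r$, then $B(j,h_j(s(\theta)))$ meets $I_\theta$ and $r\le\frac{11}9h_j(s(\theta))$.*

*(2) If $\sigma\ge\theta$ and $I_\sigma=B(c',R)$ is a core of the same class, then $r\le\frac{11}9R$.*

**Proof.** Let $r_j=h_j(s(\theta))$. Then $r_j\le d(j,c)+r$, so $B(j,r_j)\subseteq B(c,10r)$. Comparing masses shows that $B(j,r_j)$ meets $I_\theta$, and hence $d(j,c)\le r+r_j$.

If $B(j,r_j)$ is $\theta$-isolated, then $r\le r_j$. Otherwise $B(j,10r_j)\not\subseteq B(c,10r)$, so $10r<d(j,c)+10r_j\le r+11r_j$. This proves (1).

For (2), we may assume $R<r$. Then $d(c,c')\le2r$, and (1) applies to $c'$, which has $h_{c'}(s(\theta))\le R$. □

### 4.3 The algorithm

**Algorithm 4.4**

STEP 1. Put $z=y/\lambda(\theta)$. Perform Steps 2 and 3 for each class that has a $\theta$-core $I=I_\theta$. Write $\eta_I=1-z(I)$, and note that $0<\eta_I\le\eta$.

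STEP 2. Open one facility $v_I\in I$. Each $i\in I$ has probability $z_i$, and a cheapest facility of $I$ receives the remaining probability $\eta_I$.

STEP 3. Remove all $z$-mass from $I$. Also remove $\eta_I$ units of $z$-mass from $\bigcup_{\sigma\ge\theta}I_\sigma\setminus I$, starting with the most expensive facilities. If this set has less mass, remove all of it.

STEP 4. Let $O_0$ be the set of opened facilities and $z'$ the remaining vector. Apply Lemma 4.2 to $O_0$ and $z'$.

Below, $z$ always denotes the vector before any removal. Let $F(\theta)$ be the expected opening cost of the algorithm.

**Lemma 4.5** $\displaystyle\int_{0.6}^1F(\theta)\,d\theta\le\Big(\int_{0.6}^1\frac{d\theta}{\lambda(\theta)}+0.006\Big)F^*$.

**Proof.** Fix a class. Let $H$ be the union of its balls, and let $T$ be the set of thresholds at which it has a core. For $\theta\in T$, let $\zeta^\theta$ be the mass that Step 3 removes outside $I_\theta$. Relative to $F^*/\lambda(\theta)$, this class adds at most
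$$\eta_{I_\theta}\min_{i\in I_\theta}f_i-\sum_if_i\zeta_i^\theta=\int_0^\infty\big(\eta_{I_\theta}[I_\theta\subseteq E_t]-\zeta^\theta(E_t)\big)\,dt$$
to the opening cost, where $E_t=\{i\in H:f_i>t\}$. Different classes have disjoint sets $H$. So it suffices to show that, for each $t$, the last integrand has integral at most $0.006\,y(E_t)$ over $\theta\in T$.

The integrand is nonpositive outside $T_t=\{\theta\in T:I_\theta\subseteq E_t\}$, so assume $T_t\ne\emptyset$. There are finitely many balls. Hence there is a ball $I^*\subseteq E_t$ such that every $\theta\in T_t$ has some $\sigma\ge\theta$ with $I_\sigma=I^*$.

Let $M=y(I^*)$. For $\theta\in T_t$ we have $s(\theta)\le M$, that is, $\theta\le M+0.02$. Since the most expensive facilities are removed first,
$$\zeta^\theta(E_t)\ge\min\{\eta_{I_\theta},\,z(I^*\setminus I_\theta)\}\ge\eta_{I_\theta}-(1-M/\lambda)^+ .$$
The integral is therefore at most $M^{-1}\int_{0.6}^{\min\{1,M+0.02\}}(\lambda-M)^+d\theta$. Using $\lambda\le\theta+0.055$ and $\lambda\le\frac43\theta-0.17$, this is at most
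$$M\cdot\min\Big\{\frac{0.075^2}{2M^2},\ \frac1{24}\Big(1-\frac{0.43}M\Big)^2\Big\}.$$
The first entry is below $0.006$ for $M\ge0.69$, and the second is below $0.006$ for $0.58\le M\le0.69$. Since $M\le y(E_t)$, we are done. □

For the connection cost, define
$$\psi_{\theta,u}(q)=\beta\frac{(\min\{\lambda,u\}-q)^+}\lambda+[q<s]\,\frac{10\beta(\lambda-u)^+}\lambda+[q<s]\,\frac{\big(1.71(\lambda-s)-0.736(s-q)\big)^+}\lambda.\tag{4.2}$$

**Lemma 4.6** *The expected total connection cost of Algorithm 4.4 is at most the sum, over active clients $j$, of $\int_0^\infty\psi_{\theta,u_j}(m_j(t))\,dt$.*

**Proof.** Fix an active client $j$, and write $d_i=d(i,j)$ and $r_j=h_j(s)$. Let $b$ be the least value of $\mathbb E\,d(j,v_I)$ over all $\theta$-cores $I$, with $b=\infty$ if there is none. By Lemma 4.2 and concavity, it suffices to bound $\Phi_j(z',b)$.

Let $\pi\le z$ be obtained by taking the mass of $B(j,10r_j)$ in order of distance, up to one unit. Put
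$$\mu=\sum_i\pi_id_i+10r_j(1-|\pi|)=\int_0^{10r_j}\Big(1-\frac{m_j(t)}\lambda\Big)^+dt.$$
By (2.2), $\beta\mu$ is at most the integral of the first two terms of (4.2). We show that $\Phi_j(z',b)-\beta\mu$ is at most the integral of the third.

If $|\pi|<1$, then $B(j,r_j)$ is $\theta$-isolated and meets a core of radius at most $r_j$. Thus
$$|\pi|<1\ \Longrightarrow\ b\le3r_j.\tag{4.3}$$

*Case 1. Some $\theta$-core $I=B(c,r)$ has $d(j,c)\le4.5r$.*

The ball $B(j,d(j,c)+r)$ contains $I$ and lies in $B(c,10r)$, so its $z$-mass is below 1. By Lemma 4.3(1), its radius is at most $r_j+2r\le10r_j$. Hence $\pi=z$ on $I$.

The same ball has $y$-mass less than $\lambda-s$ outside $I$, so $d(j,I)\le h_j(\lambda-s)$. Using the empty assignment,
$$\Phi_j(z',b)\le b\le\mu+\eta\big(d(j,I)+2r\big)\le\mu+\eta\big(h_j(\lambda-s)+\tfrac{22}9r_j\big).$$
Moreover, $(\beta-1)\mu\ge0.736\int_0^{r_j}(1-m_j(t)/\lambda)\,dt$. So $\Phi_j(z',b)-\beta\mu$ is at most the integral, with $q=m_j(t)$, of
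$$\frac{[q<s]}\lambda\Big(\big([q<\lambda-s]+\tfrac{22}9-0.736\big)(\lambda-s)-0.736(s-q)\Big).$$
For $q<\lambda-s$ this is negative by (4.1). For other $q$ it is at most the third term of (4.2).

*Case 2. Every $\theta$-core $B(c,r)$ has $d(j,c)>4.5r$.*

We show that $\Phi_j(z',b)\le\beta\mu$. Use the assignment $\pi'_i=\min\{\pi_i,z'_i\}\,[\beta d_i<b]$. It gives
$$\Phi_j(z',b)-\beta\mu\le\sum_i(\pi_i-\pi_i')(b-\beta d_i)+(1-|\pi|)(b-10\beta r_j).\tag{4.4}$$
The last term is nonpositive by (4.3). Call $i$ *bad* if it loses mass in Step 3 and $\beta d_i<b$. Only bad facilities contribute positive terms, so assume that there is one.

A bad facility $i$ lies in a core $I'=I_\sigma=B(c',R)$ with $\sigma\ge\theta$, whose class has a $\theta$-core $I=B(c,r)$. By Lemma 4.3(2), $I\subseteq B(c',R+2r)\subseteq B(c',10R)$. Therefore $y(I\setminus I')\le0.075$, and (4.1) gives $\Pr[v_I\notin I']\le0.21$. It follows that
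$$b\le d_i+2R+0.21\cdot2r\le d_i+2.52R.$$
Since $d_i<b/\beta$, we get $R>b/6$. This has two consequences.

First, all bad facilities belong to one class. Any two of them are within distance $2b/\beta<7R$, where $R$ is the larger of their two radii. So the smaller ball lies in the corresponding $B(c',10R)$, and the two balls meet.

Second, $B(j,0.9b)\subseteq B(c',10R)$. Hence the $z$-mass of $B(j,0.9b)\setminus I$ is at most $(1-s)/\lambda=1-x_0$.

Let $x=\pi(I)$. Let $x'$ be $1-|\pi|$ plus the $\pi$-mass outside $I\cup B(j,0.9b)$. Then $x+x'\ge x_0$. We bound three contributions to (4.4); all the others are nonpositive.

- The bad facilities outside $I$ contribute at most $\eta b$.
- The mass counted by $x'$ contributes at most $-(0.9\beta-1)bx'\le-0.56\,bx'$, where we use (4.3).
- The core contributes $xb-\beta V$, where $V=\sum_{i\in I}\pi_id_i$.

Since $d(j,c)>4.5r$, any two distances from $j$ to facilities of $I$ are within a factor $11/7$ of each other. For $x>0$ this gives $b\le V+\frac{11}7(1-x)V/x$. Thus, for every $x\ge0$,
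$$\beta V-xb\ge b\,\Gamma(x),\qquad \Gamma(x)=\frac{7\beta x}{11-4x}-x.$$
The function $\Gamma$ is convex, with $\Gamma(1/3)>1/12$ and $1/4<\Gamma'(1/3)<0.56$. Consequently
$$\Gamma(x)+0.56x'\ge\tfrac1{12}+\Gamma'(\tfrac13)\,(x+x'-\tfrac13)\ge x_0/4\ge\eta,$$
by (4.1). So the right side of (4.4) is nonpositive. □

## 5 Improved 1.56-approximation algorithm for the FLPSP

Put $p(\theta,u)=\theta$ if $u\le0.8$, and $p(\theta,u)=u$ if $u>0.8$.

**Algorithm 5.1**

STEP 1. Solve the relaxation (2.1).

STEP 2. Draw $\theta$ uniformly from $[\theta_0,1)$, and reject $\{j:u_j\le\theta\}$.

STEP 3. If $\theta<0.6$, run Algorithm 3.1 with $p_j=p(\theta,u_j)$. Otherwise run Algorithm 4.4.

STEP 4. Connect every active client to a nearest open facility.

The connection cost is governed by one scalar inequality. For $u\in(\theta_0,1]$ and $q\ge0$, let
$$K(u,q)=\int_{\theta_0}^{\min\{u,0.6\}}c_{\theta,p(\theta,u)}(q)\,d\theta.$$
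Let $L_1,L_2,L_3$ be the integrals over $\theta\in[0.6,u]$ of the three terms of (4.2). They are zero if $u\le0.6$.

**Lemma 5.2** $T(u,q):=K+L_1+L_2+L_3\le(u-q)^+$.

**Proof.** All terms vanish for $q\ge u$, so let $q<u$. Write $g=0.055$ and
$$N(a)=\int_{\theta_0}^{0.6}e^{-a/\theta}d\theta,\qquad N_1(a)=\int_{\theta_0}^{0.6}\frac{e^{-a/\theta}}\theta\,d\theta,\qquad J(u)=\int_{0.6}^u\frac{d\theta}\lambda.$$
We use the following values, each accurate to $10^{-5}$. They can be obtained from the exponential integral and the logarithm.

| $N(\theta_0)$ | $N(0.6)$ | $N(0.8)$ | $N(1)$ | $N_1(0.8)$ | $N_1(1)$ | $J(0.7)$ | $J(0.8)$ | $J(1)$ |
|---|---|---|---|---|---|---|---|---|
| 0.11287 | 0.06830 | 0.04520 | 0.03002 | 0.09288 | 0.06117 | 0.14417 | 0.26855 | 0.48020 |

We first bound $K$ for $u\le0.8$. Here $c_{\theta,\theta}(q)=e^{-q/\theta}+(2-q/\theta)/e$ for $q<\theta$. Let $\bar u=\min\{u,0.6\}$. For $\theta_0\le q<\bar u$, the mean of $c_{\theta,\theta}(q)$ over $\theta\in[q,\bar u]$ is an increasing function of $\bar u/q$. It is therefore largest at $q=\theta_0$ and $\bar u=0.6$, where
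$$K=N(\theta_0)+\frac{2(0.6-\theta_0)-\theta_0\ln(0.6/\theta_0)}e<0.2224.$$
This gives
$$K\le0.923\,(\bar u-q)\qquad(u\le0.8,\ \theta_0\le q\le\bar u).\tag{5.1}$$

For every $u$, the function $T$ is convex in $q$ on $[0,\theta_0]$. Indeed, $K$ is convex there, $L_1$ is linear, $L_2$ is constant, and $L_3=0$.

*Case 1. $u\le0.6$.* By (5.1) and convexity, only $q=0$ remains. There $T\le\beta(u-\theta_0)\le u$.

*Case 2. $u>0.6$ and $q\ge0.6$.* Put $\delta=u-q$ and $\tau=(\delta-0.02)^+$. The integrands of $L_2$ and $L_3$ vanish unless $\theta>u-\tau$. Using $\lambda\le\theta+g$ and Jensen's inequality,
$$L_1\le\beta\int_q^u\Big(1-\frac qt\Big)dt+\frac{\beta g\delta}u\le\beta\delta\Big(\frac\delta{u+q}+\frac gu\Big),$$
$$L_2\le10\beta\int_0^{\bar\tau}\frac{g-t}{u+g-t}\,dt\le\frac{10\beta\,\bar\tau(g-\bar\tau/2)}{u+g/2},\qquad\text{where }\bar\tau=\min\{\tau,g\}.$$
The integrand of $L_3$ is at most $[q<s](0.176-0.736(s-q))^+$, so $L_3\le\min\{0.176\tau,\,0.022\}$.

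If $u\le0.8$, then $K=0$. If $u>0.8$, then $c_{\theta,u}(q)/\delta$ is decreasing in both $q$ and $u$, so
$$K\le\big(5(N(0.6)-N(0.8))+N_1(0.8)\big)\delta\le0.21\delta.$$
For $\delta\le0.02$ these bounds give $T\le0.4\delta$. The other ranges are as follows.

| Range | Upper bound on $T$ |
|---|---|
| $u\le0.8$, $0.02<\delta\le0.075$ | $0.154\delta+1.423\delta^2+1.651\tau-13.4\tau^2$ |
| $u\le0.8$, $0.075\le\delta\le0.2$ | $0.154\delta+1.423\delta^2+0.0406+0.176\tau$ |
| $u>0.8$, $0.02<\delta\le0.075$ | $0.33\delta+1.14\delta^2+1.315\tau-10.48\tau^2$ |
| $u>0.8$, $0.075\le\delta\le0.4$ | $0.33\delta+1.24\delta^2+0.0318+\min\{0.176\tau,0.022\}$ |

The first two rows use $u\ge0.62$. The third uses $q\ge0.725$, so that $\lambda\ge0.8$ in $L_3$ and $L_3\le0.161\tau$.

Subtracting the first and third rows from $\delta=\tau+0.02$ leaves at least
$$0.01635-0.862\tau+11.97\tau^2\qquad\text{and}\qquad0.01294-0.691\tau+9.34\tau^2,$$
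respectively. Both quadratics have negative discriminant. The second row is convex, and it is below $\delta$ at $\delta=0.075$ and $0.2$. The fourth is convex on each side of $0.145$, and it is below $\delta$ at $\delta=0.075$, $0.145$ and $0.4$.

*Case 3. $u>0.6$ and $q\le0.6$.* Put $x=u-0.6$ and $D(u)=\int_{0.6}^u(1-u/\lambda)^+d\theta$. Then
$$L_1+L_2\le\beta(x-qJ(u))+9\beta D(u),$$
and the first term on the right is convex in $u$. The first two linear pieces of $\lambda$ give two convex bounds,
$$\text{(a)}\quad D(u)\le\frac{g^2}{2u},\qquad\qquad\text{(b)}\quad D(u)\le\frac{3(0.03+x/3)^2}{8u}.$$

Dropping the indicator in $L_3$ gives a majorant that is convex in $q$ and vanishes at $q=\theta_0$. At $q=0.6$ its integrand is at most $0.16$ and vanishes for $\theta\ge0.8$, so the majorant is at most $0.16\min\{x,0.2\}$.

In each subcase below we also bound $K$ by a convex function of $q$ on $[\theta_0,0.6]$. It then suffices to check $q=0$, $q=\theta_0$ and $q=0.6$.

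*Case 3.1. $u\le0.8$.* We use (5.1).

- At $q=0$, bound (a) gives $T\le0.4184+\beta x+0.02364/u$. This is convex in $u$. It is below $0.458$ at $u=0.6$ and below $0.796$ at $u=0.8$.
- At $q=\theta_0$, use (b) on $[0.6,0.7]$ and (a) on $[0.7,0.8]$. The resulting convex bounds are below $0.232$, $0.3401$ and $0.432$ at $u=0.6$, $0.7$ and $0.8$. The corresponding values of $u-\theta_0$ exceed $0.241$, $0.341$ and $0.441$.
- At $q=0.6$, we have $x-0.6J(u)\le(0.03x+2x^2/3)/0.63$. For $x\le0.03$ we also have $D(u)\le(0.03x-x^2/3)/0.63$, and the total bound is at most $0.99x$. For $0.03\le x\le0.2$, (b) gives a convex bound that is below $0.024$ and $0.191$ at the two endpoints.

*Case 3.2. $u>0.8$.* Let $\theta_0\le q\le0.6$. The second term of (3.1), with $p=u$, increases with $u$ because $(u-q)/\theta<2$. The third term is at most $[q<\theta]\,k(u)$, where $k(u)=e^{-u/0.6}(3-u/0.6)$ is convex on $[0.8,1]$. Hence
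$$K\le N(q)-N(1)+(1-q)N_1(1)+k(u)(0.6-q).$$
Together with (a), this gives a bound on $T$ that is convex in $u$ at $q=\theta_0$ and at $q=0.6$. Its values at the corners are as follows.

| $(u,q)$ | $(0.8,\theta_0)$ | $(1,\theta_0)$ | $(0.8,0.6)$ | $(1,0.6)$ |
|---|---|---|---|---|
| bound is below | 0.438 | 0.602 | 0.192 | 0.313 |
| $u-q$ is at least | 0.441 | 0.641 | 0.2 | 0.4 |

Finally, let $q=0$ and $w=1-u$. Then $K=0.6-\theta_0+2N(u)$, and convexity gives $N(u)\le N(1)+0.076w$. So it suffices to show
$$9\beta D(u)\le0.0045+0.584w.$$
For $w\ge g$, bound (a) makes the left side less than $0.03$, which is enough. For $w\le g$, the cap $\lambda\le1$ gives $D(u)\le(gw-w^2/2)/0.945$. Therefore
$$9\beta D(u)-0.584w\le0.326w-8.26w^2<0.0033.\qquad\square$$

We can now prove the main result.

**Theorem 5.3** *For the metric FLPSP with a nondecreasing submodular penalty given by a value oracle, Algorithm 5.1 runs in polynomial time and returns a solution of expected cost at most $1.56\,(F^*+C^*+P^*)$. In particular, it is a randomized 1.56-approximation algorithm, and the integrality gap of (2.1) is at most 1.56.*

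**Proof.** The threshold has density $1.56$ on $[\theta_0,1)$, so the expected penalty is at most $1.56P^*$.

By Section 3 and Lemma 4.5, the expected opening cost is at most
$$1.56\Big(\ln\frac{0.6}{\theta_0}+J(1)+0.006\Big)F^*\le1.56\,(0.51369+0.48021+0.006)\,F^*\le1.56F^*.$$

Clients with $u_j\le\theta_0$ are always rejected. By Lemmas 3.2, 4.6 and 5.2, and then (2.2), the expected connection cost is at most
$$1.56\sum_{j:\,u_j>\theta_0}\int_0^\infty T(u_j,m_j(t))\,dt\le1.56\sum_j\int_0^\infty(u_j-m_j(t))^+dt\le1.56\,C^*.$$
Adding the three bounds completes the proof. □
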